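# Bridging Arbitrary and Tree Metrics within δ log log n of the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Gromov's embedding fits a tree to any $\delta$-hyperbolic metric on $n$ points with additive distortion about $2\delta\log_2 n$. Houedry et al. refined this bound by first moving to a surrogate metric of smaller hyperbolicity, but their guarantee can still exceed the optimum by $\Omega(\delta\log n)$. We reduce this excess to $\delta\log_2\log_2 n+\delta$ with a cubic-time algorithm, MedianRoot. If $\varepsilon$ denotes the optimal distortion, we also obtain distortion $\varepsilon+\delta\log_2(4\varepsilon/\delta)$ in quadratic time. The approximation ratio therefore tends to $1$ as $\varepsilon/\delta$ grows, whereas the classical guarantee is a factor $3$. Unless $\mathrm P=\mathrm{NP}$, both bounds are optimal among polynomial-time algorithms up to an additive $O(\delta)$. In particular, the coefficients of the logarithms are exact.

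## 1 Introduction

Gromov hyperbolicity [9] measures how far the quadruples of a metric space are from fitting in a tree. Applications such as hierarchical clustering and phylogenetics need one tree that fits all the points at once.

**Problem 1.1 (Minimum Distortion Tree Metric Approximation).** For a metric space $(X,d_X)$ on $n\ge4$ points, find a finite metric tree $(T,d_T)$ and a map $\Phi:X\to T$ minimizing
$$\|d_X-d_T\|_\infty=\max_{x,y\in X}|d_X(x,y)-d_T(\Phi(x),\Phi(y))|.$$

We write $\varepsilon_X$ for the optimal value, $\delta_X$ for the hyperbolicity of $X$, and $d_T(x,y)$ for $d_T(\Phi(x),\Phi(y))$. An embedding is *non-expansive* if $d_T\le d_X$.

**Guarantees for tree embeddings.** Gromov's embedding is non-expansive and has distortion at most $2\delta_X\lceil\log_2(n-2)\rceil$. This order of growth is unavoidable in the worst case (see [15]). Chowdhury, Mémoli and Smith [4] give refinements in terms of doubling dimension.

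Houedry, Courty, Martin-Baillon, Chapel and Vayer [10] propose to minimize
$$\mathcal L_X(X',\mu)=\mu\|d_X-d_{X'}\|_\infty+\delta_{X'}\qquad\text{over metrics } d_{X'}\le d_X,$$
and to embed a minimizer $X^*$. Their main theorem [10, Theorem 3.1] bounds the distortion of the resulting non-expansive embedding by
$$C_{X,\mu}=2\delta_X\log_2(n-2)+\bigl(1-2\mu\log_2(n-2)\bigr)\|d_X-d_{X^*}\|_\infty. \tag{1.1}$$
Their algorithm, DeltaZero, applies gradient descent to a smoothed objective.

The best published polynomial-time guarantee relative to $\varepsilon_X$ that we know of is $3\varepsilon_X$, due to Agarwala et al. [1]. They also show that ratios below $9/8$ are NP-hard. Their tree is closely related to Gromov's (see [3, 14]). Thus the known bounds allow an excess over the optimum of order $\min\{\varepsilon_X,\delta_X\log n\}$.

**Contributions.** We determine the excess achievable in polynomial time, up to $O(\delta_X)$.

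| Parameter | Excess achieved | NP-hard to guarantee (for large parameter) |
|---|---|---|
| $n$ | $\delta_X(\log_2\log_2n+1)$ | $\delta_X(\log_2\log_2n-14)$ |
| $\varepsilon_X/\delta_X$ | $\delta_X(\log_2(\varepsilon_X/\delta_X)+2)$ | $\delta_X(\log_2(\varepsilon_X/\delta_X)-12)$ |

These guarantees require no surrogate. When a minimizer $X^*$ is available, our bound is never larger than (1.1).

Section 2 recalls Gromov's construction. Section 3 gives the new guarantees, and Section 4 the matching lower bounds. The proofs are in Appendix A.

## 2 Background on δ-hyperbolicity

### 2.1 Gromov products with respect to a base

The hyperbolicity $\delta_X$ is the least $\delta\ge0$ such that all $x,y,z,w\in X$ satisfy
$$d_X(x,z)+d_X(y,w)\le\max\{d_X(x,y)+d_X(z,w),\ d_X(y,z)+d_X(x,w)\}+2\delta. \tag{2.1}$$
Trees satisfy (2.1) with $\delta=0$, so $\delta_X\le2\varepsilon_X$.

We will root the embedding at a point that may lie outside $X$. Such a root is described by its distances to $X$.

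**Definition 2.1 (Base).** For $h:X\to\mathbb R$, put $(x|y)=\frac12(h(x)+h(y)-d_X(x,y))$. We call $h$ a *base* if, for all $x,y,z\in X$,
$$0\le(x|y)\le\min\{h(x),h(y)\},\qquad (x|z)\ge\min\{(x|y),(y|z)\}-\delta_X.$$

By (2.1), $d_X(w,\cdot)$ is a base for each $w\in X$.

A *chain* with $k\ge1$ steps is a sequence $x_0,\dots,x_k$ in $X$. Its *value* is $\min_i(x_i|x_{i+1})$. Splitting a chain in halves and using induction gives Gromov's inequality
$$(x_0|x_k)\ge\min_i(x_i|x_{i+1})-j\delta_X\qquad\text{for integers } j \text{ with } k\le2^j. \tag{2.2}$$

### 2.2 From a base to a tree

We regard trees as geodesic spaces whose edges are segments. Let $(x|y)'$ be the largest value of a chain from $x$ to $y$. Take one segment $[0,h(x)]$ for each $x$, glue the segments of $x$ and $y$ along $[0,(x|y)']$, and send $x$ to the far end of its segment. This is the *Gromov embedding with base $h$*. A maximum spanning tree computation produces it in time $O(n^2)$.

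It satisfies $d_T(x,y)=h(x)+h(y)-2(x|y)'$. Hence it is non-expansive, with distortion $2g_h$, where
$$g_h=\max_{x,y}\bigl((x|y)'-(x|y)\bigr).$$

A non-expansive embedding of distortion $\gamma$ can be *centered* by moving each point to the end of a new pendant edge of length $\gamma/4$. This standard shift [3] gives distortion at most $\gamma/2$. In particular, every non-expansive embedding has distortion at least $2\varepsilon_X$.

## 3 MedianRoot

Set
$$\ell_n=\lceil\log_2\lfloor n/2\rfloor\rceil,\qquad \Lambda_n=1+\log_2\ell_n.$$
Since $2^{\lceil\log_2k\rceil}\le2k-2$ for integers $k\ge2$, we have $\ell_n\le\log_2(n-2)$ and $\Lambda_n\le1+\log_2\log_2n$.

**Theorem 3.1.**

1. *In time $O(n^3)$, MedianRoot returns a non-expansive embedding of $X$ with distortion at most*
$$2\min\{\delta_X\ell_n,\ \varepsilon_X+\delta_X\Lambda_n\}.$$
*After centering, the distortion is at most $\min\{\delta_X\ell_n,\ \varepsilon_X+\delta_X\Lambda_n\}$.*

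2. *Let $\mu>0$, and let $d_{X^*}\le d_X$ satisfy $\mathcal L_X(X^*,\mu)\le\delta_X$, as every minimizer does. Put $\eta=\|d_X-d_{X^*}\|_\infty$. Applied to $X^*$, MedianRoot returns a tree with $d_X-C'_{X,\mu}\le d_T\le d_X$, where*
$$C'_{X,\mu}=\min\bigl\{2\delta_X\ell_n+(1-2\mu\ell_n)\eta,\ \ 2\varepsilon_X+2\delta_X\Lambda_n+2(1-\mu\Lambda_n)\eta\bigr\}\le C_{X,\mu}.$$

The next bound does not depend on $n$. Its tree is Gromov's original one, and the analysis is new.

**Theorem 3.2.** *Suppose $\delta_X>0$. For every $w\in X$, the centered Gromov embedding with base $d_X(w,\cdot)$ has distortion at most*
$$\varepsilon_X+\min_{j\in\{0,1,2,\dots\}}\bigl(2^{1-j}\varepsilon_X+j\delta_X\bigr)\ \le\ \varepsilon_X+\delta_X\log_2\frac{4\varepsilon_X}{\delta_X}.$$

Taking $j=0$ recovers the factor $3$ of [1]. The bound is strictly smaller whenever $\varepsilon_X>\delta_X$, and it is $(1+o(1))\varepsilon_X$ as $\varepsilon_X/\delta_X\to\infty$.

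### 3.1 Choosing the base

We root the tree at a point of the tight span [6] whose total distance to $X$ is smallest. This point is found by solving an assignment problem.

> **Algorithm 1: MedianRoot**
>
> 1. Find a permutation $\pi$ of $X$ maximizing $\sum_xd_X(x,\pi(x))$.
> 2. Take optimal dual variables $\varphi,\psi$. They satisfy $\varphi(x)+\psi(y)\ge d_X(x,y)$ for all $x,y$, and $\sum_x(\varphi(x)+\psi(x))=\sum_xd_X(x,\pi(x))$.
> 3. Return the Gromov embedding with base $h=(\varphi+\psi)/2$.

**Proposition 3.3.** *The function $h$ of Algorithm 1 is a base, and $g_h\le\delta_X\ell_n$.*

The first assertion is an instance of the known fact that tight spans inherit hyperbolicity [11]. We include its short proof.

### 3.2 Shortening chains with an optimal tree

The term $\log_2n$ in Gromov's bound arises because a chain may have about $n$ steps. We use a second tree, which appears only in the analysis, to replace a long chain by a short one.

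**Proposition 3.4.** *Suppose some embedding of $X$ in a tree satisfies $-\alpha\le d_T-d_X\le\beta$, with $\alpha,\beta\ge0$. Put $\omega=(\alpha+\beta)/2$. For every base $h$ and integer $j\ge0$,*
$$g_h\le\omega+2^{-j}g_h+j\delta_X. \tag{3.1}$$
*If $h=d_X(w,\cdot)$ for some $w\in X$, then also*
$$g_h\le\omega+2^{1-j}\omega+j\delta_X. \tag{3.2}$$

The proof represents the long chain by overlapping balls in $T$. Their union contains a short geodesic between the first and last balls. Sampling this geodesic at equal intervals gives a chain with $2^j$ steps.

**Computational complexity.** The Hungarian method finds $\pi,\varphi,\psi$ in $O(n^3)$ arithmetic operations. The rest of Algorithm 1, like the embedding of Theorem 3.2, takes $O(n^2)$. Neither procedure needs to know $\delta_X$ or $\varepsilon_X$.

## 4 Optimality of the Guarantees

**Worst-case distortion.** A bound involving only $\delta_X$ and $n$ can improve on Gromov's by at most $O(\delta_X)$. This is why we compare with $\varepsilon_X$.

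**Proposition 4.1.** *For every $n\ge4$ there is an $n$-point space with $\delta_X\le1$ and $\varepsilon_X\ge\log_2n-5/2$.*

**Comparison with the surrogate bound.** No choice of $\mu$ lets (1.1) match Theorem 3.1 in general.

**Proposition 4.2.** *For all large $n$ there is an $n$-point space with $\delta_X=2$ and $\varepsilon_X=\sqrt{\log_2n}+O(1)$ such that $C_{X,\mu}\ge\log_2(n-2)$ for every $\mu>0$ and every minimizer $X^*$.*

On these spaces, Theorem 3.1(1) gives non-expansive distortion $(2+o(1))\sqrt{\log_2n}$, which is asymptotically optimal.

**Hardness.** The logarithmic terms in Theorems 3.1 and 3.2 are necessary for every efficient algorithm.

**Theorem 4.3.** *Let $K$ be any constant. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every rational metric with $\delta_X>0$, a tree of distortion at most*
$$\varepsilon_X+\delta_X\max\Bigl\{K,\ \log_2\frac{\varepsilon_X}{\delta_X}-12,\ \log_2\log_2n-14\Bigr\}.$$

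The reduction turns a formula into a graph drawn in Euclidean space. If the formula is satisfiable, the graph folds onto a tree of bounded diameter, and only nearby points are identified. Otherwise, every representation of the graph by subtrees makes two distant points meet. Taking logarithms of distances turns this multiplicative gap into an additive one.

## 5 Conclusion and Discussion

Assuming $\mathrm P\ne\mathrm{NP}$, the best excess distortion that can be guaranteed in polynomial time for Problem 1.1 is $\delta_X\log_2\log_2n\pm O(\delta_X)$. In terms of the optimum, it is $\delta_X\log_2(\varepsilon_X/\delta_X)\pm O(\delta_X)$.

We have not determined the additive constants, which matter when $\varepsilon_X$ and $\delta_X$ are comparable. The ratio $\varepsilon_X/\delta_X$ lies in $[1/2,\ell_n]$, and on the part $[1/2,1]$ Theorem 3.2 only matches the factor $3$. Our results are theoretical, and they leave room for heuristics to do better on particular datasets.

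## References

[1] R. Agarwala, V. Bafna, M. Farach, M. Paterson, M. Thorup. On the approximability of numerical taxonomy (fitting distances by tree metrics). *SIAM J. Comput.* 28(3), 1999.

[2] H. Bodlaender, M. Fellows, T. Warnow. Two strikes against perfect phylogeny. *ICALP*, 1992.

[3] V. Chepoi, B. Fichet. $\ell_\infty$-approximation via subdominants. *J. Math. Psych.* 44, 2000.

[4] S. Chowdhury, F. Mémoli, Z. Smith. Improved error bounds for tree representations of metric spaces. *NIPS*, 2016.

[5] Y. Dourisboe, C. Gavoille. Tree-decompositions with bags of small diameter. *Discrete Math.* 307, 2007.

[6] A. Dress. Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups. *Adv. Math.* 53, 1984.

[7] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. *J. Combin. Theory B* 16, 1974.

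[9] M. Gromov. Hyperbolic groups. In *Essays in Group Theory*, Springer, 1987.

[10] P. Houedry, N. Courty, F. Martin-Baillon, L. Chapel, T. Vayer. Bridging arbitrary and tree metrics via differentiable Gromov hyperbolicity. *NeurIPS*, 2025. arXiv:2505.21073.

[11] U. Lang. Injective hulls of certain discrete metric spaces and groups. *J. Topol. Anal.* 5, 2013.

[12] B. Nica, J. Špakula. Strong hyperbolicity. arXiv:1408.0250.

[13] Y. Xiao, Z. Zhang. Three strongly hyperbolic metrics on Ptolemy spaces. arXiv:1802.08829.

[14] M. Yancey. Negatively curved graphs. arXiv:1512.01281.

[15] J.-H. Yim, A. Gilbert. Fitting trees to $\ell_1$-hyperbolic distances. *NeurIPS*, 2023.

## A Proofs of Theoretical Results

All balls are closed. We repeatedly use the fact that a connected subset of a tree contains the geodesic between any two of its points. Sections A.1–A.3 also apply when distinct points have distance zero, as may happen in a surrogate.

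### A.1 Proof of Proposition 3.3

Dual feasibility and the symmetry of $d_X$ give $(x|y)\ge0$ for all $x,y$. Equality of the primal and dual values gives $\sum_x(x|\pi(x))=0$. Hence $(x|\pi(x))=0$ for every $x$. It follows that
$$h(x)=d_X(x,\pi(x))-h(\pi(x))\le d_X(x,y)+d_X(y,\pi(x))-h(\pi(x))\le d_X(x,y)+h(y).$$
This says $(x|y)\le h(y)$, and by symmetry $(x|y)\le h(x)$.

Inequality (2.1) can be rewritten as
$$(x|z)+(y|w)\ge\min\{(x|y)+(z|w),\ (y|z)+(x|w)\}-\delta_X.$$
Taking $w=\pi(y)$ and dropping the nonnegative terms $(z|w)$ and $(x|w)$ shows that $h$ is a base.

Let $a\ne b$, and take a chain from $a$ to $b$ of value $s=(a|b)'$ with no repeated point. Put $k=\lfloor n/2\rfloor$. If the chain has at most $k$ steps, (2.2) gives $s-(a|b)\le\delta_X\ell_n$.

Otherwise, let $S$ consist of its first $k+1$ points. Since $|S|>n/2$, some $x\in S$ has $\pi(x)\in S$. These two points are joined by a chain with at most $k$ steps and value at least $s$. (If they coincide, use the chain $x,x$, whose value is $h(x)\ge s$.) By (2.2),
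$$0=(x|\pi(x))\ge s-\delta_X\ell_n.$$
As $(a|b)\ge0$, we again have $s-(a|b)\le\delta_X\ell_n$. ∎

### A.2 Proof of Proposition 3.4

Choose $a,b$ with $s:=(a|b)'=(a|b)+g_h$. Let $Z$ be the set of points of a chain from $a$ to $b$ of value $s$. Each $x\in Z$ has $h(x)\ge s$. Let $B_x$ be the ball of $T$ with center $\Phi(x)$ and radius
$$r_x=h(x)-s+\beta/2\ge0.$$
For $x,y\in Z$ we have $d_X(x,y)-r_x-r_y=2(s-(x|y))-\beta$. Therefore
$$2(s-(x|y))-2\omega\ \le\ d_T(x,y)-r_x-r_y\ \le\ 2(s-(x|y)). \tag{A.1}$$
The distance between $B_x$ and $B_y$ is the positive part of the middle term.

By the right inequality, consecutive balls of the chain meet, so $U=\bigcup_{x\in Z}B_x$ is connected. The same inequality gives
$$L:=\operatorname{dist}(B_a,B_b)\le2g_h.$$

A shortest geodesic from $B_a$ to $B_b$ lies in $U$. Divide it into $2^j$ equal parts by points $q_0,\dots,q_{2^j}$. Choose $y_i\in Z$ with $q_i\in B_{y_i}$, taking $y_0=a$ and $y_{2^j}=b$. The left inequality of (A.1) gives
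$$(y_i|y_{i+1})\ge s-\omega-2^{-j-1}L.$$
Applying (2.2) to this chain and using $(a|b)=s-g_h$, we obtain
$$g_h\le\omega+2^{-j-1}L+j\delta_X. \tag{A.2}$$
Since $L\le2g_h$, this proves (3.1).

Now let $h=d_X(w,\cdot)$. The numbers
$$\operatorname{dist}(\Phi(w),B_x)=\max\{0,\ d_T(w,x)-d_X(w,x)+s-\beta/2\},\qquad x\in Z,$$
lie in an interval of length $2\omega$. Let $q$ be the point of $U$ nearest to $\Phi(w)$. Every geodesic from $\Phi(w)$ to a point of $U$ passes through $q$. Hence
$$\operatorname{dist}(q,B_x)=\operatorname{dist}(\Phi(w),B_x)-\min_{y\in Z}\operatorname{dist}(\Phi(w),B_y)\le2\omega.$$
Thus $L\le4\omega$, and (A.2) gives (3.2). ∎

### A.3 Proofs of Theorems 3.1 and 3.2

For $A\ge\delta>0$, write $\log_2(A/\delta)=j+\theta$ with $j\ge0$ an integer and $0\le\theta<1$. Since $2^\theta\le1+\theta$,
$$2^{-j}A+j\delta=\delta(2^\theta+j)\le\delta\log_2(2A/\delta). \tag{A.3}$$

Theorem 3.2 follows from (3.2) with $\alpha=\beta=\varepsilon_X$, and from (A.3) with $A=2\varepsilon_X\ge\delta_X$.

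For Theorem 3.1(2), let $h$ be the base computed on $X^*$, and write $\delta^*=\delta_{X^*}$. Proposition 3.3 gives $g_h\le\delta^*\ell_n$. An optimal tree for $X$ satisfies
$$-\varepsilon_X\le d_T-d_{X^*}\le\varepsilon_X+\eta.$$
Apply (3.1) to $X^*$, and then (A.3) with $A=\delta^*\ell_n$. This gives
$$g_h\le\varepsilon_X+\eta/2+\delta^*\Lambda_n.$$
The inequality also holds when $\delta^*=0$, because then $g_h=0$.

The returned embedding is non-expansive for $d_X$, with distortion at most $\eta+2g_h$. Substituting $\delta^*\le\delta_X-\mu\eta$ into the two bounds on $g_h$ yields $C'_{X,\mu}$.

The first term of $C'_{X,\mu}$ equals $\eta+2\ell_n(\delta_X-\mu\eta)$. It is at most $C_{X,\mu}$ because $\delta_X-\mu\eta\ge0$ and $\ell_n\le\log_2(n-2)$. Part (1) is the case $X^*=X$. ∎

### A.4 Two lemmas for the lower bounds

The first lemma is a version of the known link between Ptolemy's inequality and hyperbolicity [12, 13].

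**Lemma A.1.** *Let $\sigma$ be a Euclidean metric on a finite set, with $\sigma\ge1$ on distinct pairs. Put $f=2\log_2\sigma$ on such pairs, and let $R\ge1$ be an integer. Extended by zero on the diagonal, both*
$$2+f\qquad\text{and}\qquad2+\frac{\lceil Rf\rceil}{R+1}$$
*are metrics of hyperbolicity at most $1$.*

*Proof.* For distinct points, $\sigma(x,z)\le2\sigma(x,y)\sigma(y,z)$. Thus $f$ satisfies the triangle inequality up to an additive $2$. Ptolemy's inequality gives
$$\sigma(x,z)\sigma(y,w)\le2\max\{\sigma(x,y)\sigma(z,w),\ \sigma(y,z)\sigma(x,w)\},$$
so $f$ satisfies (2.1) on distinct points with additive term $2$.

For $\lceil Rf\rceil/(R+1)$, the two additive terms are at most $(2R+1)/(R+1)$ and $(2R+2)/(R+1)$, and both are at most $2$. Adding $2$ restores the triangle inequality and leaves (2.1) unchanged on distinct points. For quadruples with a repeated point, (2.1) follows from the triangle inequality. ∎

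**Lemma A.2.** *Suppose $\|d_X-d_T\|_\infty\le\varepsilon$. For $\lambda\ge0$, let $B_x$ be the ball of radius $(\lambda+\varepsilon)/2$ about $\Phi(x)$. If $d_X(x,y)\le\lambda$, then $B_x$ and $B_y$ meet. If they meet, then $d_X(x,y)\le\lambda+2\varepsilon$.*

*Proof.* The balls meet exactly when $d_T(x,y)\le\lambda+\varepsilon$. ∎

### A.5 Proof of Proposition 4.1

We adapt the usual argument for the tree-length of a cycle [5]. Let $\sigma$ be the Euclidean metric on the vertices of a regular $n$-gon of side $1$, and put $d_X=2+2\log_2\sigma$ on distinct pairs. Lemma A.1 gives $\delta_X\le1$. Apply Lemma A.2 to an optimal tree, with $\lambda=2$.

Choose three vertices dividing the polygon into three closed arcs, each with at least $k=\lfloor n/3\rfloor$ sides. The unions of the balls along these arcs are three pairwise intersecting subtrees. By the Helly property of subtrees, they have a common point. So there are three vertices, one on each arc, whose balls pairwise meet.

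Two of these vertices have cyclic distance at least $k$. Otherwise, since their largest cyclic gap is at least $k$, all three would lie on the complementary path, which would have fewer than $k$ sides. Such a path contains at most one division vertex, and so meets at most two arcs.

Since $k\ge n/5$, Lemma A.2 now gives
$$\varepsilon_X\ge\log_2\frac{\sin(\pi k/n)}{\sin(\pi/n)}\ge\log_2\frac{n\sin(\pi/5)}{\pi}\ge\log_2n-\frac52.\qquad∎$$

### A.6 Proof of Proposition 4.2

Gluing two spaces at one point gives a space whose hyperbolicity is the larger of the two. Indeed, if three points of a quadruple lie in one part and the fourth in the other, moving the fourth to the common point changes the three sums in (2.1) equally. If two points lie in each part, the two largest sums are equal.

Let $k=\lceil\sqrt{\log_2n}\rceil\ge13$. Form $X$ by gluing three spaces at one point:

- the space $Y$ of Proposition 4.1 on $2^k$ points;
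- a four-point space with sides $2$ and diagonals $4$, which has hyperbolicity $2$;
- a star metric containing the remaining points.

Then $\delta_X=2$ and $\varepsilon_X\ge k-5/2$. Shortening both diagonals to $2$ before gluing gives a metric $d_{X'}\le d_X$ with $\|d_X-d_{X'}\|_\infty=2$ and $\delta_{X'}\le1$. If we also replace $Y$ by its tree from Proposition 3.3, we get a non-expansive embedding of distortion at most $2k+2$. Hence $\varepsilon_X\le k+1$.

Let $X^*$ be a minimizer and $\eta=\|d_X-d_{X^*}\|_\infty$. Comparison with $X$ and $X'$ gives
$$\mu\eta+\delta_{X^*}\le\min\{2,\ 2\mu+1\}.$$
If $\mu\le1/4$, then $\mu\eta\le3/2$. If $\mu>1/4$, then $\eta\le8$. Applying Proposition 3.3 to the restriction of $X^*$ to $Y$ then gives
$$2k-5\le2\varepsilon_Y\le8+2k\delta_{X^*}.$$
So $\delta_{X^*}\ge1/2$, and again $\mu\eta\le3/2$. In both cases,
$$C_{X,\mu}=\eta+2(2-\mu\eta)\log_2(n-2)\ge\log_2(n-2).\qquad∎$$

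### A.7 Proof of Theorem 4.3

We reduce from Positive One-in-Three SAT, which is NP-complete by a theorem of Schaefer [7, problem LO4]. An instance consists of variables and clauses, each clause being a set of three variables. It is *satisfiable* if some set of true variables meets each clause exactly once. Let $N$ be the total number of variables and clauses.

The passage through intersecting subtrees is in the spirit of the chordal graph formulation of perfect phylogeny [2, 8]. Here we need a quantitative gap.

**Proposition A.3.** *Given an instance and an integer $R\ge16$, one can construct, in time polynomial in $N$ and $2^R$, a rational metric on $n\le14RN2^R$ points with $\delta_X\le1$ such that:*

1. *if the instance is satisfiable, then $\varepsilon_X\le R-\log_2R+6$;*
2. *otherwise, $\varepsilon_X>R-6$.*

*Proof.*

**The graph.** Take orthonormal vectors $a_v,b_v$, two for each variable $v$. A *color* is a point of a segment $[a_u,b_v]$.

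The graph $H$ has a vertex $o$, vertices $m_v,x_v$ for each variable $v$, and a vertex $z_c$ for each clause $c$. They are joined by the following internally disjoint paths, in which every edge $e$ has a color $s_e$.

- One edge of color $a_v$ joins $o$ to $m_v$.
- A path of $2R+1$ edges joins $m_v$ to $x_v$. Its colors move from $a_v$ to $b_v$ in $2R$ equal steps.
- For each clause $c$ and each $v\in c$, write $c=\{v,u,u'\}$. A path of $4R+1$ edges joins $x_v$ to $z_c$. Its colors move from $a_u$ to $b_v$ in $2R$ equal steps, and then to $a_{u'}$ in $2R$ equal steps.

The first two paths together form the *link* of $v$. The third is the *leg* $(v,c)$.

The graph $H$ is simple and has at most $13RN$ edges. All the listed paths have odd length, so $H$ is bipartite. Let $\tau=0$ on the class containing $o$ and the $x_v$, and $\tau=1$ on the class containing the $m_v$ and $z_c$.

**The metric.** Realize the vertices of $H$ as orthonormal vectors in a separate Euclidean space, and its edges as straight segments. Extend $\tau$ affinely along edges. For $y$ on an edge $e$, define
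$$\xi(y)=\bigl(\tau(y),\ \min\{\tau(y),1-\tau(y)\}\,s_e\bigr). \tag{A.4}$$
The color part vanishes at vertices, so $\xi$ is well defined.

Let $X$ consist of the points of $H$ at which $2^R\tau$ is an integer. Then $n\le13RN(2^R+1)\le14RN2^R$. For distinct $y,y'\in X$, set
$$\rho^2=\|\xi(y)-\xi(y')\|^2+\frac{\|y-y'\|^2}{R^2},\qquad f=\log_2(1+4^R\rho^2),\qquad d_X=2+\frac{\lceil Rf\rceil}{R+1}.$$
The integer $\lceil Rf\rceil$ is computed exactly by comparing the rational number $(1+4^R\rho^2)^R$ with powers of two.

The distance $\sqrt{1+4^R\rho^2}$ is Euclidean: start from $2^R\rho$ and give each point a private coordinate equal to $1/\sqrt2$. By Lemma A.1, $d_X$ is a metric with $\delta_X\le1$.

We have $\rho^2\le1+\frac12+2R^{-2}\le2$, so $f\le2R+2$. Consequently,
$$f\le d_X\le f+3. \tag{A.5}$$
Consecutive points of $X$ along an edge satisfy $4^R\rho^2\le2+2R^{-2}\le3$. For such points, $d_X\le5$.

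**Satisfiable instances.** Fix a satisfying assignment. We fold $H$ onto a tree $F$ with colored edges of unit length. Start with a root $O$ and, for each variable $v$, a path $O,P_v,Q_v$ whose edges have colors $a_v$ and $b_v$, in that order. Define
$$p(o)=O,\qquad p(m_v)=P_v,\qquad p(x_v)=\begin{cases}Q_v&v\text{ true},\\O&v\text{ false},\end{cases}\qquad p(z_c)=P_u,$$
where $u$ is the true variable of $c$.

For each listed path of $H$, its two ends are sent to the ends of an edge $\bar e$ of $F$. The path contains an edge $e$ of the same color as $\bar e$:

| Path | $v$ true | $v$ false |
|---|---|---|
| $o$ to $m_v$ | only edge, color $a_v$ | only edge, color $a_v$ |
| $m_v$ to $x_v$ | last edge, color $b_v$ | first edge, color $a_v$ |
| $x_v$ to $z_c$ | middle edge, color $b_v$ | first or last edge, color $a_u$ |

In every case, $e$ is preceded and followed by an even number of edges. Send $e$ onto $\bar e$, and group the other edges into consecutive pairs. For each pair, attach a new pendant edge at the corresponding end of $\bar e$, colored like the first edge of the pair. Send the pair out and back along this new edge.

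This defines a map $p:H\to F$ sending each edge affinely onto an edge. Every point of $F$ is within distance $3$ of $O$.

Define $\tau$ on $F$ by its bipartition, with $\tau(O)=0$, and define $\bar\xi$ on $F$ by (A.4). The map $\bar\xi$ is $\sqrt2$-Lipschitz. The folding preserves $\tau$ and changes colors by at most $\sqrt2/(2R)$. Hence
$$\|\xi(y)-\bar\xi(p(y))\|\le\frac1{2R}. \tag{A.6}$$

For distinct $y,y'\in X$, let $D=d_F(p(y),p(y'))\le6$. We use the rescaled tree distance $t=RD/6\le R$, and claim that
$$0\le d_X-t\le2R-2\log_2R+11. \tag{A.7}$$
Centering this embedding then proves assertion 1.

For the upper bound, (A.6) and $\|y-y'\|\le\sqrt2$ give
$$R\rho\le\sqrt2RD+1+\sqrt2\le9t+\tfrac52.$$
Therefore
$$\sqrt{1+4^R\rho^2}\le1+2^R\rho\le\frac{2^R}R(9t+3)\le\frac{2^R}R\,2^{4+t/2}.$$
The last step holds because the convex function $2^{4+t/2}$ lies above its tangent at $t=2$, and this tangent exceeds $11t+9$ for $t\ge0$. Thus $f\le2R-2\log_2R+8+t$, and (A.5) gives the upper bound.

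For the lower bound, we first show that $D\le6\|y-y'\|$. Choose edges of $H$ containing $y$ and $y'$.

- If the edges coincide, then $D=|\tau(y)-\tau(y')|\le\|y-y'\|$.
- If they share one vertex, let $\kappa,\kappa'$ be the coordinates of $y,y'$ at their respective other endpoints. These endpoints are distinct, so $D\le\kappa+\kappa'\le2\|y-y'\|$.
- If they are disjoint, then $\|y-y'\|^2=\|y\|^2+\|y'\|^2\ge1$, while $D\le6$.

It follows that $\rho\ge t/R^2$. If $t\le2$, then $d_X\ge2\ge t$. Otherwise $\rho\ge R^{-2}$, and since $R\ge16$,
$$d_X\ge f\ge2R-4\log_2R\ge R\ge t.$$
This proves (A.7).

**Recovering an assignment.** Suppose some tree $T$ has distortion at most $R-6$. We show that the instance is satisfiable.

Take the balls of Lemma A.2 with $\lambda=5$. If $B_y$ and $B_{y'}$ meet and $y\ne y'$, then $f\le d_X\le2R-7$, so $\rho^2\le2^{-7}$. Hence
$$B_y\cap B_{y'}\ne\emptyset\quad\Longrightarrow\quad\|\xi(y)-\xi(y')\|\le\tfrac18. \tag{A.8}$$
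Consecutive points of $X$ have intersecting balls. So the balls along any path of $H$ cover the geodesic of $T$ between the images of its endpoints.

Call $q\in T$ a *$u$-point* if $q\in B_y$ for some $y$ such that the $a_u$-coordinate of $\xi(y)$ is at least $1/4$. By (A.8), a $u$-point lies in no ball $B_{y'}$ for which that coordinate is zero. Write $S(y)$ for the geodesic from $\Phi(o)$ to $\Phi(y)$. We establish three facts.

*(i) If $u\ne v$, then $S(x_v)$ contains no $u$-point.*

This geodesic is covered by the balls along the link of $v$, where the $a_u$-coordinate vanishes.

*(ii) If $u\in c$, then $S(x_u)$ and $S(z_c)$ contain the same $u$-points.*

Their symmetric difference lies on the geodesic from $\Phi(x_u)$ to $\Phi(z_c)$. That geodesic is covered by the balls along the leg $(u,c)$, where the $a_u$-coordinate vanishes.

*(iii) For each clause $c$, the geodesic $S(z_c)$ contains a $u$-point for some $u\in c$.*

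Choose distinct $v,v'\in c$. The link of $v$ followed by the leg $(v,c)$ is a route from $o$ to $z_c$, and its balls cover $S(z_c)$. The balls with $\tau\le1/2$ and those with $\tau\ge1/2$ form two closed sets. The first contains $\Phi(o)$ and the second contains $\Phi(z_c)$. By connectedness, some $q\in S(z_c)$ belongs to both.

Take $y$ on this route with $q\in B_y$. By (A.8), $|\tau(y)-1/2|\le1/8$, so the color coordinates of $\xi(y)$ sum to at least $3/8$. They are supported on $\{a_u,b_v\}$ for some $u\in c$.

The route through $v'$ also has a point $y'$ with $q\in B_{y'}$, and the $b_v$-coordinate of $\xi(y')$ is zero. By (A.8), the $b_v$-coordinate of $\xi(y)$ is at most $1/8$. Its $a_u$-coordinate is therefore at least $1/4$, which proves (iii).

Declare $u$ true when $S(x_u)$ contains a $u$-point. By (ii) and (iii), every clause has a true variable.

Suppose a clause $c$ has two true variables $u$ and $v$. By (ii), $S(z_c)$ contains a $u$-point $q_u\in S(x_u)$ and a $v$-point $q_v\in S(x_v)$. By symmetry, assume that $q_v$ is no farther from $\Phi(o)$ than $q_u$. Then $q_v$ lies between $\Phi(o)$ and $q_u$, so $q_v\in S(x_u)$. This contradicts (i). The assignment is therefore satisfying, and assertion 2 follows. ∎

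**Completing the proof of Theorem 4.3.** We may assume that $K\ge2$ is an integer. Apply Proposition A.3 with
$$R=\max\{2^{K+12},\ \lceil\log_2N\rceil\},\qquad A=\log_2R-12\ge K.$$
For fixed $K$ we have $2^R=O(N)$, so the reduction runs in polynomial time. If $\delta_X=0$, which can be tested in polynomial time, then $\varepsilon_X=0$ and the instance is satisfiable. Assume now that $\delta_X>0$.

Since $n\le14RN2^R\le2^{3R}$, we have $\log_2\log_2n-14\le A$. On a satisfiable instance, $\varepsilon_X\le R$. Using $\delta_X\le1$ and $A\ge2$, we get
$$\delta_X\Bigl(\log_2\frac{\varepsilon_X}{\delta_X}-12\Bigr)\le\delta_XA+\delta_X\log_2\frac1{\delta_X}\le\delta_XA+\frac{1-\delta_X}{\ln2}\le A.$$
An algorithm with the stated guarantee would therefore return, on every satisfiable instance, a tree of distortion at most
$$(R-\log_2R+6)+A=R-6.$$
On an unsatisfiable instance no such tree exists. Evaluating the distortion of the output would decide Positive One-in-Three SAT in polynomial time. ∎
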